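# Sharp Thresholds for Bernoulli–Gaussian Rank Learning of a Weak Rank-One Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** CP-GAMP selects the CANDECOMP/PARAFAC (CP) rank by learning one Bernoulli–Gaussian activity probability per component and pruning the small ones. We ask what this rule returns when the marginal likelihood is maximized exactly. The data are a fully observed $I\times\cdots\times I$ tensor of order $N\ge3$, made of one component with Gaussian factors plus Gaussian noise. The working rank is fixed and at least $N$. Let $\gamma$ be the signal-to-noise ratio per slice, and let $L$ be the logarithm of that ratio for a component drawn from the slab. We assume that $L\to\infty$, $L=I^{o(1)}$, and $\gamma$ is at most polynomial in $L$. For any pruning threshold in $(0,(N-2)/N)$, the selected rank is asymptotically $0$ when $\gamma$ is below $L/(2\log L)$, at least $N$ between this value and $\frac{8}{9\pi}L\log^2L$, and $1$ above. The cause is that, to leading order, the prior charges a weak component only for the nonzero entries of its sparsest factor.

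**Index Terms:** Tensor decomposition, rank selection, empirical Bayes, spike-and-slab prior, phase transition.

## I. Introduction

The rank of a CP decomposition (CPD) is rarely known in advance. Bayesian methods usually fit too many components and let learned hyperparameters switch off the surplus [1], [2]. The number that remain is reported as the rank.

Cheng et al. [1] use a particular mechanism in their algorithm CP-GAMP. Each factor entry is either zero or standard Gaussian, and all entries of component $r$, in every mode, share one activity probability $\lambda_r$. Expectation-maximization (EM) [3] updates these probabilities, and a component is deleted when its activity falls below $T_\lambda=0.3$. The spike acts on entries, but the decision concerns components.

This raises a question that does not depend on the accuracy of message passing: *with exact inference, do the learned activities count components?* Since the slab variance is fixed, Bartlett's paradox [4] suggests that a weak component will be missed until its strength passes one threshold, and counted once thereafter.

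This paper shows that there are two thresholds. Between them, a rank-one tensor of order $N$ is cut into pieces, and at least $N$ of them have activity at least $(N-2)/N$ in the limit. For $N=3$ this is $1/3$, so they survive the threshold used in [1].

We obtain three results, all for a fully observed cubic tensor with one weak Gaussian component and a fixed working rank. First, we reduce the marginal likelihood to a problem of covering the signal by coordinate slices. Second, we locate both thresholds, including their constants, with the noise variance learned as well. Third, we compute the limiting reconstruction error in the middle of the window. It stays positive, although least squares recovers the signal there.

## II. Related Work

The analysis in [1] is a formal state evolution for a matched prior, and it leaves out EM and pruning. A later rank-adaptive message-passing method also comes with a formal replica analysis [5]. For a correctly scaled prior, rank-one tensor estimation has its information threshold at a constant signal-to-noise ratio per slice [6], [7]. Both thresholds found here diverge.

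Rank recovery has been proved for variational Bayesian principal component analysis [8] and for sparse factor models with spike-and-slab loadings [9]. Grushanina [10] studies when a weak loading column is assigned to the slab. Yoshida and Watanabe [11] bound the learning coefficient of CPD in fixed dimension. Duplicated or surplus components are also known in overfitted mixtures [12], [13]. The effect studied here is different, because it depends on moving the scale of a component between modes. We are not aware of an earlier analysis of it.

Several ingredients are classical. Spike-and-slab selection in regression corresponds to an $\ell_0$ penalty [14]. Slice covers appear in the theory of slice rank [15]. Bounding a marginal likelihood by Markov's inequality under the true data law is standard in posterior consistency [16].

## III. Bayesian CPD Model

The fitted model is that of [1], with all mode sizes equal to $I$:
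$$Z=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(N)},\qquad a_{i,r}^{(n)}\sim(1-\lambda_r)\delta_0+\lambda_r\mathcal N(0,1). \tag{1}$$
The factor entries are independent, and $P_\lambda$ denotes their law. The likelihood is additive white Gaussian noise.

The data are generated as
$$Y=Z_0+W,\qquad Z_0=\beta\,u^{(1)}\circ\cdots\circ u^{(N)}, \tag{2}$$
where $\beta\ge0$, the $u^{(n)}$ are independent standard Gaussian vectors, and $W$ has independent $\mathcal N(0,v^w)$ entries. Define
$$L=\log\frac{I^{N-1}}{v^w},\qquad \gamma=\frac{\beta^2I^{N-1}}{v^w}=\beta^2e^L. \tag{3}$$
A slice is the set of entries with one index fixed, so $\gamma$ is the mean signal-to-noise ratio of a slice. Logarithms are natural, and tensor norms are Frobenius norms.

**Assumption 1 (Large-system limit).** The order $N\ge3$ and working rank $R\ge N$ are fixed, every entry is observed, and $I\to\infty$. Moreover, $L\to\infty$, $\log L=o(\log I)$, and $\gamma\le L^{c}$ for some constant $c$.

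The conditions on $L$ hold for any fixed $v^w>0$, in which case $L\sim(N-1)\log I$.

Let $\alpha_r$ be the fraction of the $NI$ entries of component $r$ that are nonzero. With exact posterior probabilities, the activity update of [1] reads
$$\lambda_r^{j+1}=\mathbb E_{\lambda^j}[\alpha_r\mid Y]. \tag{4}$$
EM increases the marginal likelihood, or evidence. We write $(\hat\lambda,\hat v^w)$ for any joint maximizer of the evidence, labelled so that $\hat\lambda_1\ge\cdots\ge\hat\lambda_R$, and $\hat\Pi$ for the resulting posterior. The selected rank is $\hat R=\#\{r:\hat\lambda_r\ge T_\lambda\}$.

## IV. Method

### A. Slice Covers

Put $X=Z/\sqrt{v^w}$, $X_0=Z_0/\sqrt{v^w}$ and $G=W/\sqrt{v^w}$. At the true noise variance, the log-likelihood and evidence relative to pure noise are
$$\ell(X)=\langle X_0+G,X\rangle-\tfrac12\|X\|^2,\qquad M_\lambda=\int e^{\ell(X)}\,dP_\lambda .$$
We write $M_{1/2}$ when all activities equal $1/2$. We write $\bar P$, $\bar M$ and $\bar\Pi$ for the prior, evidence and posterior when $\lambda$ is uniform on $[0,1]^R$.

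Let $k_{rn}$ be the support size of $a_r^{(n)}$, and set
$$k_r=\min_n k_{rn},\qquad k=\sum_r k_r .$$
The *type* of component $r$ is the first mode attaining the minimum. Let $S_n$ be the union of the mode-$n$ supports of all components of type $n$. Then $X$ vanishes on the box $B(S)=\prod_nS_n^c$. We call $S=(S_1,\dots,S_N)$ the *slice cover* of the factor configuration. Its size $|S|=\sum_n|S_n|$ is at most $k$.

For any $N$-tuple $S$ of index sets, let $X_S$ be $X_0$ with the entries in $B(S)$ set to zero. Define
$$\Phi(S)=\ell(X_S)-\tfrac L2|S|,\qquad \Phi^*=\max_S\Phi(S)\ge0. \tag{5}$$

### B. Reduction of the Evidence

**Proposition 1 (Slice-cover reduction).** Let Assumption 1 hold with $\gamma\ge1$. There is a constant $C_1$ such that the following holds with probability tending to one. Both $\log M_{1/2}$ and $\max_\lambda\log M_\lambda$ equal $\Phi^*+O(I\log L)$. Moreover,
$$\Phi^*-\Phi(S)+\tfrac L2(k-|S|)+\tfrac14\|X-X_S\|^2\le C_1I\log L \tag{6}$$
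has posterior probability at least $1-e^{-I}$, both under $\bar\Pi$ and under every $\lambda$ with $M_\lambda\ge M_{1/2}$.

We call configurations satisfying (6) *typical*. The proof is in Appendix B. A weak component must have a small factor, and each nonzero entry of that factor costs about $L/2$ under the unit slab. It is therefore cheapest to make the sparsest factor the small one. The number of components does not enter (5).

### C. Origin of the Thresholds

The following informal calculation explains the two constants. A slice with coordinate $u_i^{(n)}$ repays its cost when $\gamma (u_i^{(n)})^2>L$. A further component has an overhead of order $I$, up to powers of $\log L$, so it needs roughly $I/L$ such slices. The largest $I/L$ squared coordinates are about $2\log L$. This gives the first of
$$\gamma_-=\frac{L}{2\log L},\qquad \gamma_+=\frac{8}{9\pi}L\log^2L. \tag{7}$$
Every mode has profitable slices above $\gamma_-$, and each mode needs its own component to collect them.

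When $\gamma\gg L$, one component takes nearly all slices of one mode. The slices it omits form a rank-one tensor of strength about $\gamma_-\sqrt{\gamma_+/\gamma}$. This remainder attracts components of the other types until $\gamma$ reaches $\gamma_+$.

## V. Characterization of the Learned Rank

**Theorem 1 (Two thresholds).** Let Assumption 1 hold and fix $\varepsilon\in(0,1)$. The following statements hold in probability.

1. If $\gamma\le(1-\varepsilon)\gamma_-$, then $\hat\lambda_1\to0$.
2. If $(1+\varepsilon)\gamma_-\le\gamma\le(1-\varepsilon)\gamma_+$, then $\hat\lambda_N\ge(N-2)/N-o(1)$. If also $\gamma=o(L)$, then $N$ of the activities tend to $(N-1)/N$.
3. If $\gamma\ge(1+\varepsilon)\gamma_+$, then $\hat\lambda_1\to1$ and $\hat\lambda_2\to0$.

Hence, for fixed $0<T_\lambda<(N-2)/N$, the three cases give $\hat R=0$, $\hat R\ge N$ and $\hat R=1$, respectively, with probability tending to one.

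Part 2 is proved in Appendix C, and parts 1 and 3 in Appendices D and E. The next result shows that exact EM also keeps the pieces, and that the splitting requires entrywise spikes.

**Proposition 2 (Exact EM and binary activities).** Let Assumption 1 hold, fix $\varepsilon\in(0,1)$, and keep the noise variance at its true value. With probability tending to one:

1. If $R=N$ and $\gamma$ lies in the window of Theorem 1(2), the iteration (4) started from $\lambda^0_r=1/2$ satisfies $\inf_{j\ge1}\min_r\lambda_r^j\ge(N-2)/N-o(1)$.
2. If $\gamma\ge1$, maximizing the evidence over $\lambda\in\{0,1\}^R$ selects at most one component. It selects none for $\gamma\le(1-\varepsilon)L$ and one for $\gamma\ge(1+\varepsilon)L$.

To describe the reconstruction error, let $\xi\sim\mathcal N(0,1)$ and define
$$\varphi(f)=\int_0^\infty\min\{f,\mathbb P(\xi^2>x)\}\,dx .$$
This is the share of energy in the largest fraction $f$ of Gaussian coordinates. Set
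$$m(\theta)=\min_{f\in[0,1]^N}\Big\{\theta\prod_n(1-\varphi(f_n))+\sum_nf_n\Big\}. \tag{8}$$
The function $m$ is concave, so it is differentiable outside a countable set.

**Theorem 2 (Reconstruction error).** Let Assumption 1 hold with $\gamma\ge\gamma_-$, and draw $Z$ from $\hat\Pi$. In probability, $\|Z-Z_0\|^2/\|Z_0\|^2$ tends to $1$ if $\gamma/L\to0$. It tends to $m'(\theta_0)>0$ if $\gamma/L\to\theta_0\in(0,\infty)$ and $m$ is differentiable at $\theta_0$. In both cases, the rank-one least-squares estimator has relative squared error $O(1/\gamma)$ with probability tending to one.

Proposition 2 and Theorem 2 are proved in Appendix C.

## VI. Discussion and Limitations

### A. Discussion

In this model, a large activity does not certify a well-estimated component. For $N=3$ and $(1+\varepsilon)\gamma_-\le\gamma=o(L)$, three components have activity near $2/3$, yet a posterior draw explains a vanishing share of the signal. Each of the three has two dense factors and one almost empty factor. Averaging the activity over modes hides this imbalance.

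Replacing the unit slab variance by another constant shifts $L$ by a constant, so the asymptotic thresholds are unchanged. Restricting the activities to zero or one removes the overestimation and lowers the threshold for correct selection from $\gamma_+$ to $L$.

### B. Limitations

The results concern the exact evidence and exact EM, not the approximate iterates of CP-GAMP. The signal strengths considered are below those at which polynomial-time tensor recovery is known [6]. Missing entries, several true components and a growing working rank are not treated. For $R>N$, we do not determine whether more than $N$ components survive inside the window.

The error terms decay slowly in $L$. The theorems therefore make no quantitative prediction for the $100^3$ experiments in [1].

## VII. Conclusion

For a fully observed weak rank-one tensor, the Bernoulli–Gaussian evidence penalizes slices rather than components to leading order. Under Assumption 1, the selected rank is therefore not monotone in the signal strength. It passes from zero to at least $N$ and then to one, at the two thresholds in (7).

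## Appendix A. Preliminaries

Constants $C$ do not depend on $I$. All $o(\cdot)$ bounds are deterministic and uniform over the configurations under discussion. Since $L=I^{o(1)}$, negative powers of $I$ are smaller than every fixed power of $1/L$.

We work on the following events, whose probabilities tend to one.

- **(A1)** $|\langle G,D\rangle|\le C\sqrt I\|D\|$ for every $D$ of CP rank at most $R+2$. For rank one, this is the standard bound on the injective norm of a Gaussian tensor [17]. The general case follows by expanding $D$ in orthonormal bases of its mode spans.
- **(A2)** In each mode, $\max_i(u_i^{(n)})^2\le4\log I$, and the empirical distribution function of the squared coordinates is uniformly within $I^{-2/5}$ of that of $\xi^2$. The latter follows from the Dvoretzky–Kiefer–Wolfowitz inequality [18].
- **(A3)** $\nu_0:=\|X_0+G\|^2/I^N=1+O(1/I)$.

Integrating the tails in (A2) shows that the $fI$ largest squared coordinates sum to $I\varphi(f)$ up to an error of $I^{2/3}$. Thus every set $T$ of $fI$ coordinates satisfies
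$$1-\varphi(1-f)-2I^{-1/3}\le\frac1I\sum_{i\in T}(u_i^{(n)})^2\le\varphi(f)+I^{-1/3}\le2f\log L+\frac3L. \tag{9}$$
The last step uses $\mathbb P(\xi^2>x)\le e^{-x/2}$.

By (A1), every fitted tensor satisfies $\ell(X)\le C\sqrt{(\gamma+1)I}\|X\|-\|X\|^2/2$. With $\mathcal B=\{\|X\|^2\le L(\gamma+1)I\}$, we obtain
$$\ell\le C(\gamma+1)I,\qquad \ell\le-LI/4\ \text{ off }\mathcal B,\qquad |\ell|\le I^{1+o(1)}\ \text{ on }\mathcal B. \tag{10}$$

The tensor $X_S$ has rank at most two. If $X$ has rank at most $R$ and vanishes on $B(S)$, then $D=X-X_S$ satisfies
$$\ell(X)-\ell(X_S)=\langle G,D\rangle-\tfrac12\|D\|^2\le CI-\tfrac14\|D\|^2. \tag{11}$$

For a family of $e^{o(I)}$ tensors independent of $G$, a Gaussian union bound improves (A1). With probability tending to one, every member satisfies
$$|\langle G,D\rangle|\le o(\sqrt I)\|D\|=o(\|D\|^2+I). \tag{12}$$

Given $\lambda_r$, the sizes $k_{r1},\dots,k_{rN}$ are identically distributed binomial variables. Hoeffding's inequality therefore gives
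$$\bar P(k_r\le\delta I/2,\ \alpha_r\ge\delta)\le2Ne^{-\delta^2I/8}. \tag{13}$$

Under $\bar P$, a given support with $K$ nonzero entries in one component has probability $1/((NI+1)\binom{NI}{K})$. It follows that $P_\lambda\le(NI+1)^R\bar P$ for every $\lambda$, and that $\bar M\ge(NI+1)^{-R}$.

**Lemma 1 (Transfer to the maximizer).** A maximizer exists. For every maximizer,
$$\hat\Pi\big(\max_r|\alpha_r-\hat\lambda_r|>I^{-1/3}\big)\to0,$$
and $\hat\Pi(E)\le e^{o(I)}\bar\Pi(E)+e^{-I}$ for every set $E$ of configurations.

*Proof.* At noise variance $\nu v^w$, the log evidence is, up to a constant,
$$-\tfrac12I^N(\log\nu+\nu_0/\nu)+\log\int e^{\ell/\nu}dP_\lambda .$$
By (10), it is at most $-\frac12I^N(\log\nu+\nu_1/\nu)$, where $\nu_1=\nu_0-C(\gamma+1)I^{1-N}>0$. This bound and continuity give existence. Comparison with $(\lambda,\nu)=(0,\nu_0)$ yields
$$\log(\hat\nu/\nu_1)+\nu_1/\hat\nu-1\le\log(\nu_0/\nu_1),$$
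so $|\hat\nu-1|\le I^{-1+o(1)}$. Hence $\ell/\hat\nu=\ell+o(I)$ on $\mathcal B$.

By maximality, the normalizer $\int e^{\ell/\hat\nu}dP_{\hat\lambda}$ is at least $1$. It is also at least $\int_{\mathcal B}e^{\ell/\hat\nu}d\bar P\ge e^{-o(I)}\bar M$. The bound on $\hat\Pi(E)$ now follows from (10) and $P_{\hat\lambda}\le(NI+1)^R\bar P$.

Finally, fix a possible value $\alpha$ of the vector of support fractions. Its unnormalized posterior mass under $\hat\lambda$ equals its mass under $\lambda=\alpha$ times
$$\exp\Big(-NI\sum_r\mathrm{KL}(\alpha_r\|\hat\lambda_r)\Big),$$
where KL is the Bernoulli relative entropy. The mass under $\lambda=\alpha$ is at most the maximal evidence. Apply Pinsker's inequality and sum over the $(NI+1)^R$ values. ∎

It therefore suffices to establish each claimed pattern of the $\alpha_r$ outside a set of exponentially small $\bar\Pi$-probability.

## Appendix B. Derivation of the Slice-Cover Reduction

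For $0\le b\le a\le1$, define
$$\psi(a,b)=\tfrac12\big[b+(a-b)\log(a-b)-a\log a\big],\qquad \Psi=\sum_{r,n}\psi(k_{rn}/I,k_r/I).$$
The function $\psi$ is uniformly continuous and bounded, and $\psi(a,0)=0$. The next lemma controls the prior probability of a small tensor, including tensors that are small because their components cancel.

**Lemma 2 (Small-ball bound).** For $e^{-L}\le x\le1$ and any supports,
$$\mathbb P\big(\|Z\|\le xI^{N/2}\mid\text{supports}\big)\le x^ke^{I\Psi+o(I)}. \tag{14}$$

*Proof.* Let $d_{r1}$ be the distance from $a_r^{(1)}$ to the span of $\{a_s^{(1)}:s<r\}$. Let $d_{r2}$ be the distance from $a_r^{(2)}$ to the span of $\{a_s^{(2)}:s>r\}$. For $n\ge3$, put $d_{rn}=\|a_r^{(n)}\|$.

Test $Z$ against the outer product of the two normalized Gram–Schmidt residuals and the normalized vectors $a_r^{(n)}$, $n\ge3$. The first residual removes all earlier components, and the second removes all later ones. Thus
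$$\|Z\|\ge\prod_nd_{rn}\quad\text{for every }r.$$
With $j_r=(k_r-R-1)_+$, Markov's inequality bounds the probability in (14) by
$$x^{\sum_rj_r}\ \mathbb E\prod_{r,n}(d_{rn}^2/I)^{-j_r/2}.$$

Suppose $j_r>0$. The vectors supported on the support of $a_r^{(1)}$ and orthogonal to the earlier columns form a space of dimension at least $k_{r1}-R$. Conditionally on those columns, $d_{r1}^2$ therefore stochastically dominates $\chi^2_{k_{r1}-R}$. The same holds in mode 2 in reverse order, and directly in the remaining modes. The modes are independent, so successive conditioning bounds the expectation by the product of the corresponding chi-square moments.

For integers $0\le j<p\le I$, Stirling's formula gives
$$\mathbb E(\chi_p^2/I)^{-j/2}=(I/2)^{j/2}\frac{\Gamma((p-j)/2)}{\Gamma(p/2)}=e^{I\psi(p/I,j/I)+O(\log I)}.$$
The bounded shifts in $p$ and $j$ change the exponent by $o(I)$. Also $x^{\sum j_r}\le x^ke^{O(L)}$. ∎

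In particular, conditionally on any supports,
$$\mathbb P(\mathcal B\mid\text{supports})\le\exp\big(-Lk/2+Ck\log L+I\Psi+o(I)\big). \tag{15}$$

*Proof of Proposition 1.* For the lower bound, fix $S$. For each $n\le N$, define a target component with the following factors:

- $u^{(n')}\mathbf 1_{S_{n'}^c}$ in modes $n'<n$;
- $\beta u^{(n)}\mathbf 1_{S_n}$ in mode $n$;
- $u^{(n')}$ in modes $n'>n$.

These $N$ components sum to $\sqrt{v^w}X_S$. Set the other components to zero.

Require the supports to equal the target supports, which has probability $2^{-NRI}$ under $P_{1/2}$. Require each nonzero entry to lie within $\gamma^{-1/2}$ of its target, or within $\beta\gamma^{-1/2}$ in the factor that carries $\beta$. Since $\beta\le1$ for large $I$, these conditions have probability at least
$$\beta^{|S|}\gamma^{-N^2I/2}e^{-CI}\ge e^{-L|S|/2-CI\log L}.$$
They imply $\|X-X_S\|^2\le CI$. The identity in (11) and (A1) then give $\ell(X)\ge\ell(X_S)-CI$. Hence $\log M_{1/2}\ge\Phi^*-CI\log L$, and the same bound holds for $\log\bar M$.

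For the upper bound, let $\Delta\ge0$ denote the left side of (6). By (11),
$$\ell(X)\le\Phi^*+Lk/2-\Delta+CI .$$
Combine this with (15) and (10). For any prior on the supports and any $t\ge0$, the set $\{\Delta\ge t\}$ has unnormalized posterior mass at most
$$e^{\Phi^*-t+CI\log L}+e^{-LI/4}.$$
Taking $t=0$ bounds the evidence. Taking $t=C_1I\log L$ with $C_1$ large proves the concentration claim. ∎

## Appendix C. Component Splitting

Throughout this appendix, $\gamma\ge\gamma_-$. By passing to subsequences, we may assume that $\theta=\gamma/L$ tends to some $\theta_0\in[0,\infty]$. For a cover $S$, put
$$f_n=\frac{|S_n|}I,\qquad h_n=\frac1I\sum_{i\notin S_n}(u_i^{(n)})^2,\qquad \gamma_S=\gamma\prod_nh_n .$$
The uncovered energy is $\|X_0-X_S\|^2=I\gamma_S$.

**Lemma 3 (Uncovered signal).** Every typical configuration satisfies
$$\gamma_S/L+\sum_nf_n\le m(\theta)+O(L^{-1/2})\le1+o(1). \tag{16}$$
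In addition:

- **(a)** If $\theta_0=0$, then all $f_n\to0$ and $\gamma_S\sim\gamma$.
- **(b)** If $0<\theta_0<\infty$, then $\gamma_S/L$ is bounded away from zero.
- **(c)** If $\theta_0=\infty$, then the largest $f_n$ tends to one, the others tend to zero, and $\gamma_S/\gamma_-=(1+o(1))\sqrt{\gamma_+/\gamma}+o(1)$.

*Proof.* The function $\ell$ is additive over disjoint supports. By (A1),
$$\Phi(S)=\ell(X_0)-\frac I2\Big[\gamma_S+O(\sqrt{\gamma_S})+L\sum_nf_n\Big].$$
Comparison with the cover consisting of all slices of one mode gives $\gamma_S=O(L)$. Comparison with a cover formed from the largest coordinates, in proportions that minimize (8), then gives (16).

Part (a) follows from $m(\theta)\le\theta$ and (9). The Gaussian density at zero gives $1-\varphi(1-x)\sim\pi x^3/6$ as $x\to0$. Also,
$$m(\theta)\le1-x+\theta\big(1-\varphi(1-x)\big)\quad\text{for all }x\in[0,1]. \tag{17}$$
Thus $m(\theta_0)<1$ for finite $\theta_0$. By (16), every $f_n$ then stays away from one, so every $h_n$ stays away from zero. This proves (b).

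In case (c), $\prod_nh_n=O(1/\theta)\to0$. Hence the smallest $h_n$, say $h_1$, tends to zero. By (9) and (16), $f_1\to1$, while $f_n\to0$ and $h_n\to1$ for $n\ge2$.

Put $x=1-f_1$ and $x_*=\sqrt{2/(\pi\theta)}$. Using (9) for the lower bound, and (16) with (17) at $x_*$ for the upper bound, we get
$$(1-o(1))\frac{x^3}{3x_*^2}-O(L^{-1/2})\le\frac{\gamma_S}L\le x-\Big(\frac23-o(1)\Big)x_*+O(L^{-1/2}).$$
For $y\ge0$ we have $y^3/3\ge y-2/3$, with equality only at $y=1$. If $x_*\ge L^{-1/4}$, it follows that $x\sim x_*$ and $\gamma_S\sim Lx_*/3$. If $x_*<L^{-1/4}$, the same display gives $x=O(L^{-1/4})$ and $\gamma_S=O(L^{3/4})=o(\gamma_-)$. Both cases yield (c), because $Lx_*/3=\gamma_-\sqrt{\gamma_+/\gamma}$. ∎

**Lemma 4 (Dense factors).** Fix $\delta>0$. In a typical configuration, a component $r$ of type $n$ with $k_r\ge IL^{\delta-1}$ satisfies $k_{rn'}\ge I(1-f_{n'}-o(1))$ for every $n'\ne n$.

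*Proof.* For $i\in S_n$, let $F_i$ be the set of entries whose $n$-th index is $i$ and whose other indices lie in the sets $S_{n'}^c$. We discard three kinds of indices.

First, suppose that $X_0$ has energy below $L/2$ on $p$ of the sets $F_i$. Their union is a box. By (A1), removing these indices from $S_n$ increases $\Phi$ by at least $Lp/4-C\sqrt{ILp}$. Hence (6) gives $p=O(I\log L/L)$.

Second, at most $k-|S|=O(I\log L/L)$ indices belong to two or more components of type $n$.

Third, by (6), the energy of $X-X_S$ on $F_i$ exceeds $L^{1-\delta/2}$ for only $O(IL^{\delta/2-1}\log L)$ indices.

All three counts are $o(k_r)$, so some index $i$ in the support of $a_r^{(n)}$ remains. Only component $r$ contributes to $X$ on $F_i$, and the relative squared error there is at most $2L^{-\delta/2}$. Since $X_0$ has product form on $F_i$, the coordinates of $S_{n'}^c$ outside the support of $a_r^{(n')}$ have total squared size at most $2L^{-\delta/2}Ih_{n'}=o(I)$. By (9), there are $o(I)$ of them. ∎

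*Proof of Theorem 1(2).* Inside the window, Lemma 3 gives a constant $\varepsilon'>0$ such that $\gamma_S\ge(1+\varepsilon')\gamma_-$ in every typical configuration. Choose $\delta>0$ with $(1+\varepsilon')(1-3\delta)>1$.

We claim that $|S_n|\ge IL^{2\delta-1}$ for every $n$. Suppose this fails for some $n$, and let $H$ index the $\lceil IL^{3\delta-1}\rceil$ largest squared coordinates in that mode. By (A2), each is at least $(2-6\delta-o(1))\log L$.

Add $H\setminus S_n$ to the cover. This adds $p\ge|H|/2$ slices and covers a new box of energy
$$\mathcal E=\frac{\gamma_S}{h_n}\sum_{i\in H\setminus S_n}(u_i^{(n)})^2\ge(1+c')Lp$$
for a constant $c'>0$. By (A1), $\Phi$ increases by at least $\mathcal E/2-C\sqrt{I\mathcal E}-Lp/2$. This is at least a positive constant times $IL^{3\delta}$, which contradicts (6).

Thus each type $n$ contains a component with $k_r\ge|S_n|/R\ge IL^{\delta-1}$. For this component, Lemma 4 and (16) give
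$$N\alpha_r\ge\sum_{n'\ne n}(1-f_{n'})-o(1)\ge N-2-o(1).$$
If $\gamma=o(L)$, Lemma 3(a) gives $k_r=o(I)$, and Lemma 4 gives $\alpha_r\to(N-1)/N$. The $N$ components have different types, so they are distinct. Proposition 1 and Lemma 1 complete the proof. ∎

*Proof of Proposition 2.* Exact EM does not decrease the evidence [3], so Proposition 1 applies to all iterates at once. When $R=N$, the preceding proof bounds every $\alpha_r$ from below on typical configurations. Taking expectations in (4) proves part 1.

For part 2, suppose exactly $j\ge1$ activities equal one. Then $k=jI$ and $X_S=X_0$. By (10), (11) and (15), the evidence is at most
$$e^{\ell(X_0)-jIL/2+CI\log L}+e^{-LI/4}.$$
For $j=1$, the construction in Appendix B with a single dense component gives the lower bound $e^{\ell(X_0)-IL/2-CI\log L}$. For $j=0$, the evidence is one. The claims follow from $\ell(X_0)=\gamma I/2+O(I\sqrt\gamma)$. ∎

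*Proof of Theorem 2.* By Proposition 1 and Lemma 1, a draw from $\hat\Pi$ is typical with probability tending to one. We have $\|X-X_0\|^2=\|X-X_S\|^2+I\gamma_S$, so its relative squared error is $h+o(1)$, where $h=\prod_nh_n$. Lemma 3(a) settles the case $\theta_0=0$.

Let $0<\theta_0<\infty$. For every fixed $\theta'>0$, (9) and (16) give
$$m(\theta')\le\theta'h+\sum_nf_n+o(1)\le m(\theta_0)+(\theta'-\theta_0)h+o(1).$$
Every limit point of $h$ is therefore a supergradient of $m$ at $\theta_0$, and so equals $m'(\theta_0)$. It is positive by Lemma 3(b).

Finally, the least-squares estimator satisfies $\ell(\hat X)\ge\ell(X_0)$. By (A1), $\|\hat X-X_0\|^2\le CI$. ∎

## Appendix D. Pruning Below the Window

Let $\gamma\le(1-\varepsilon)\gamma_-$. Summing the energies of the covered slices and using (9) gives
$$\|X_S\|^2\le(1+o(1))\gamma\big(2|S|\log L+3NI/L\big)\le(1-\varepsilon+o(1))L|S|+o(I).$$
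There are $e^{o(I)}$ covers with $|S|\le IL^{-1/2}$, and (12) applies to them. For larger covers, (A1) gives $|\langle G,X_S\rangle|=o(L|S|)$. Hence, for all $S$,
$$\ell(X_S)\le(1-\varepsilon/2)L|S|/2+o(I).$$

Fix $\delta>0$, and let $E=\mathcal B\cap\{\max_r\alpha_r\ge\delta\}$. Since $|S|\le k$,
$$\int_Ee^{\ell(X)}d\bar P\le e^{o(I)}\int_Ee^{\ell(X)-\ell(X_S)}\,e^{(1-\varepsilon/2)Lk/2}\,d\bar P .$$
By the identity in (11), $e^{\ell(X)-\ell(X_S)}$ has mean one over $G$. Markov's inequality and (15) bound the right side, with probability tending to one, by
$$e^{o(I)}\int\mathbf 1\{\max_r\alpha_r\ge\delta\}\,e^{-\varepsilon Lk/8+I\Psi}\,d\bar P .$$

If $k\ge IL^{-1/2}$, the integrand is at most $e^{-I}$. Otherwise $\Psi=o(1)$, and (13) shows that the event in the indicator has exponentially small prior probability.

Using (10) off $\mathcal B$ and $\bar M\ge(NI+1)^{-R}$, we conclude that $\bar\Pi(\max_r\alpha_r\ge\delta)$ is exponentially small. Lemma 1 proves Theorem 1(1). ∎

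## Appendix E. Rank Recovery Above the Window

Let $\gamma\ge(1+\varepsilon)\gamma_+$. A surplus component may change the log evidence by only $O(I)$, which Proposition 1 cannot resolve. We obtain precision $o(I)$ by comparing with the true marginal law of the data.

By Lemma 3(c), one mode of a typical cover is almost full. We treat the case of mode 1; the other cases are identical. There is a constant $\varepsilon'>0$ such that
$$\gamma h_1\le(1-2\varepsilon')\gamma_-. \tag{18}$$
By (6) and Lemmas 3 and 4, there is also a deterministic sequence $\eta\to0$ such that these configurations satisfy:

- **(E1)** $|S_1^c|+\sum_{n\ge2}|S_n|<\eta I$;
- **(E2)** $k\le(1+\eta)I$ and $\|Z\|\le(1+\eta)\beta I^{N/2}$;
- **(E3)** every component with $k_r\ge\eta I$ has type 1, and $k_{rn}\ge(1-\eta)I$ for $n\ge2$.

Call the components in (E3) *wide*. Fix $\delta\in(0,1/2)$. Let $E$ consist of the configurations that satisfy (E1)–(E3) but do not have one $\alpha_r>1-\delta$ and all others below $\delta$. The set $E$ does not depend on the data, and only $e^{o(I)}$ covers satisfy (E1).

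For such a cover, put $p=|S_1|$ and $S^\circ=(S_1,\emptyset,\dots,\emptyset)$. Define
$$\Lambda_S=\mathbb E'e^{\ell(X'_S)},$$
where $\mathbb E'$ averages over an independent copy $X_0'$ of the signal. Then $\Lambda_S$ is the true marginal density of the data outside $B(S)$, relative to pure noise.

*Step 1: a lower bound on the evidence.* We show that, for every cover satisfying (E1),
$$\bar M\ge\Lambda_{S^\circ}\,\beta^pe^{NI/2-o(I)}. \tag{19}$$
Give the first component support $S_1$ in mode 1 and full support in the other modes, and leave the remaining components empty. These supports have $\bar P$-probability $e^{-o(I)}$.

Conditionally on them, $Z=e^tI^{N/2}\Theta$, where $\Theta$ is an outer product of uniform unit vectors and is independent of $t$. Let $q$ be the density of $t$, and let $g(t)$ be the average of $e^{\ell(X)}$ over $\Theta$. The restricted true signal has the same law multiplied by $\beta$. Therefore
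$$\bar M\ge e^{-o(I)}\int g(t)q(t)\,dt,\qquad \Lambda_{S^\circ}=\int g(t)q(t-\log\beta)\,dt .$$

Restricting each coordinate of the copy to within $\gamma^{-1/2}$ of the truth gives $\Lambda_{S^\circ}\ge e^{\ell(X_{S^\circ})-CI\log L}$. By (11), at least half of $\Lambda_{S^\circ}$ then comes from $\|X'_{S^\circ}-X_{S^\circ}\|^2\le CI\log L$. Since $\|X_{S^\circ}\|^2\sim\gamma I$, this region has $t=\log\beta+o(1)$.

For $p'=I-o(I)$, the density of $\log(\chi_{p'}/\sqrt I)$ at $s$ is
$$\exp\big(p's-Ie^{2s}/2+I/2+o(I)\big),$$
uniformly in $s$. The density $q$ is the convolution of one such density with $p'=p$ and $N-1$ with $p'=I$. In particular, $\sup q\le e^{o(I)}$.

For a lower bound, restrict the last $N-1$ variables of the convolution to $[-b-1,-b]$, where $b$ is fixed. Since $\beta\to0$ and $I-p=o(I)$, for $t=\log\beta+o(1)$ this gives
$$\log q(t)\ge p\log\beta+NI/2-NIe^{-2b}/2-o(I).$$
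As $b$ is arbitrary, (19) follows.

*Step 2: slices in the other modes.* Let $D=X_S-X_{S^\circ}$. Condition on $X_0$ and on the data outside $B(S^\circ)$. The data on $B(S^\circ)\setminus B(S)$ then have density $e^{\ell(D)}$ relative to pure noise. Averaging $\Lambda_S$ over pure noise on this region gives $\Lambda_{S^\circ}$. Hence $\Lambda_Se^{-\ell(D)}/\Lambda_{S^\circ}$ has mean one.

By Markov's inequality and a union bound, with probability tending to one,
$$\Lambda_S\le\Lambda_{S^\circ}e^{\ell(D)+o(I)}$$
for every cover satisfying (E1). For the cover of a typical configuration, (9) and (18) give
$$\|D\|^2\le(1-2\varepsilon'+o(1))L(|S|-p)+o(I).$$
By (12), $\ell(D)\le(1-\varepsilon')L(|S|-p)/2+o(I)$. Since $\log(1/\beta)\sim L/2$ and $|S|\le k$, combining these bounds with (19) gives
$$\bar M\ge\Lambda_S\,\beta^ke^{NI/2-o(I)}. \tag{20}$$

*Step 3: reduction to the prior.* By (20), the typical part of $E$ has $\bar\Pi$-probability at most
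$$e^{o(I)}\int_E\frac{e^{\ell(X)}}{\Lambda_S}\,\beta^{-k}e^{-NI/2}\,d\bar P .$$
For a fixed configuration, $e^{\ell(X)}$ depends only on the data outside $B(S)$ and has mean one under pure noise. Thus $e^{\ell(X)}/\Lambda_S$ has mean one under (2). Apply Markov's inequality, and then Lemma 2 with $x=(1+\eta)\beta$. With probability tending to one, the last display is at most
$$e^{o(I)}\int_{E'}e^{I(\Psi-N/2)}\,d\bar P, \tag{21}$$
where $E'$ is defined like $E$ but without the condition on $\|Z\|$.

*Step 4: the cost of the supports.* Put $x_r=k_r/I$. A component that is not wide contributes $o(1)$ to $\Psi$. Up to $o(1)$, a wide component contributes
$$\psi(x_r,x_r)+(N-1)\psi(1,x_r)\le\tfrac N2x_r-\tfrac12x_r\log x_r\le\tfrac N2x_r+\tfrac12(1-x_r).$$
Since $\sum_rx_r=1+o(1)$,
$$\Psi-\tfrac N2\le\tfrac12\sum_{r\text{ wide}}(1-x_r)+o(1).$$

Under $\bar P$, the components are independent. Given their number, the zeros of a component are placed uniformly among its $NI$ entries. The support sizes of a wide component therefore have probability at most
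$$e^{o(I)}\binom{I}{I-k_r}\Big/\binom{NI}{I-k_r}\le N^{-(1-x_r)I}e^{o(I)}.$$
As $\log N>1$, each wide component contributes a net factor of at most $e^{-(1-x_r)I/2+o(I)}$ to (21).

At least one component is wide. If two are wide, one of them has $x_r\le1/2+o(1)$, and its factor is exponentially small. If exactly one is wide, its support fraction tends to one. Membership in $E'$ then forces another component to have $\alpha_r\ge\delta$ and $k_r<\eta I$, which is exponentially unlikely by (13).

There are only polynomially many arrays of support sizes, so (21) is exponentially small. Proposition 1 and Lemma 1 now prove Theorem 1(3). ∎
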